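# The Worst-Case Value of Trajectory Information in Allocating Gradient Descent Runs

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-start optimization must decide which local searches to continue. Namura and Takemori (2026) base this decision on extrapolated objective histories. We determine how much such information can save in the worst case. Our local searches are fixed-step gradient descent runs from uniform random starts, and their values are observed exactly. The objective lies in the unit ball of a Matérn-$\nu$ space in fixed dimension $D$, with $2<\nu<3$ and a minimizer away from the boundary.

For $\nu=5/2$ and $D\ge2$, the budgets needed for accuracy $\epsilon$ are as follows. Elimination by current values, or by regression on a fixed power-law basis once histories exceed a constant length, needs $\Theta(\epsilon^{-2D/5-1/5})$ evaluations, as does uniform allocation. The best rule that respects the order of current values needs $\epsilon^{-2D/5-(1-(2/7)^D)/25}$, up to logarithms. A nonlinear extrapolation from a single step needs only $\Theta(\epsilon^{-2D/5})$, and no allocation rule does better. With Gaussian observation noise of fixed variance, no rule improves on the exponent of uniform allocation.

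## 1 Introduction

A common approach to multimodal optimization is to start many local searches and stop the unpromising ones early. Sequential halving (SH) and Hyperband usually compare runs by their current values. A run that is behind may still be improving, however, so it is natural to compare predicted final values instead.

Namura and Takemori (2026) develop this idea for trust region Bayesian optimization (BO) and propose it for other multi-start methods, including gradient-based ones. They fit power laws to each history and run SH on the predictions. Their analysis concerns Matérn objectives on fixed regions and assumes that the power-law model is correct. It does not compare prediction with selection by current values. Two questions therefore remain. How much can trajectory information save, and does power-law regression obtain this saving?

We answer both in the worst case for gradient descent runs, with no model for the loss curves. Throughout, $2<\nu<3$, $a=\nu-2$, the dimension is fixed, and a minimizer lies away from the boundary. This range includes the Matérn-5/2 kernel of their experiments. Values are exact unless stated otherwise.

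Our contributions are the following:

- We show that, for $D\ge2$, elimination needs $\Theta(\epsilon^{-(D+a)/\nu})$ evaluations if predictions differ from the current value by at most a constant multiple of the progress made so far. Regression on a fixed power-law basis has this property on histories longer than a constant (Proposition 5.1 and Theorem 5.2).
- We find the optimal exponent for rules that respect the order of current values. It is $(D+\kappa)/\nu$, where
$$\kappa=\frac{a^2}{\nu}\left(1-\theta^D\right),\qquad \theta=\frac{2a}{2a+\nu}.\tag{1}$$
The hard objective has $D$ nested length scales around its minimizer (Theorem 5.3).
- We give a predictor that needs only $O(\epsilon^{-D/\nu})$ evaluations when $\nu\le5/2$, and for every $\nu<3$ when $D$ is large enough. Perfect prediction cannot improve this order (Section 4 and Theorem 5.4).
- We show that these polynomial savings disappear under observation noise of fixed variance (Proposition 5.5).

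## 2 Related Works

### 2.1 Multi-Start Optimization

The usual analysis of multi-start counts starting points in terms of basin volume (Danilova et al. 2020). Kontoyiannis and Meyn (2026) give a recent analysis of restarts and random search. Luby, Sinclair, and Zuckerman (1993) show that a universal restart schedule loses only a logarithmic factor against the best cutoff. The schedule in Theorem 5.3 is a variant of theirs, and our contribution there is its worst-case cost and the matching lower bound. György and Kocsis (2011) allocate steps among local searches using their current values and step counts.

### 2.2 Best-Arm Identification with Improving Arms

SH (Karnin, Koren, and Somekh 2013) was applied to converging losses by Jamieson and Talwalkar (2016). Hyperband (Li et al. 2018) runs it in several independent groups, called brackets. Domhan, Springenberg, and Hutter (2015) stop runs by extrapolating their curves. Guarantees for extrapolation are known for power-law curves (Cella, Pontil, and Gentile 2021; Takemori, Umeda, and Gopalan 2024) and concave reward curves (Mussi et al. 2024).

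These guarantees start from assumptions on individual curves. Here all curves come from one objective, whose smoothness limits how many of them can be misleading. To our knowledge, the classes of rules below have not previously been separated on a smoothness class.

## 3 Preliminaries

We minimize $f$ over $\Omega=[-\frac12,\frac12]^D$ and write $f_*=\min_\Omega f$.

### 3.1 Local Search Allocation

A *run* draws $x_0$ uniformly from $\Omega$, independently of the other runs, and follows
$$x_{t+1}=\Pi_\Omega\big(x_t-\eta\nabla f(x_t)\big),\qquad y_t=f(x_t),$$
where $\Pi_\Omega$ is the projection onto $\Omega$. Starting a run or advancing it by one step costs one *evaluation*. An *allocation rule* chooses among these actions using the values observed so far. It returns the best evaluated point $\hat x$.

### 3.2 Power-Law Regression

Fix exponents $0=\rho_1<\dots<\rho_d$ and a regularizer $\lambda_0\ge0$. Let $\mathbf z(i)=(i^{-\rho_1},\dots,i^{-\rho_d})^\top$. From $n$ values, the predictor analyzed by Namura and Takemori estimates the value at a horizon $\tilde T\ge n$ by
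$$\hat y=\mathbf z(\tilde T)^\top V^{-1}\sum_{i=1}^n\mathbf z(i)\,y_{i-1},\qquad V=\lambda_0I+\sum_{i=1}^n\mathbf z(i)\mathbf z(i)^\top.\tag{2}$$

## 4 Proposed Method

### 4.1 Prediction from One Step

The first decrease of a run estimates the norm of its gradient through $\gamma=\sqrt{2(y_0-y_1)/\eta}$. A convex function with slope $\gamma$ falls by at most $h\gamma$ within distance $h$. This suggests the score
$$\hat y=\begin{cases}y_0-h\gamma,&\gamma\ge h^{1+a},\\ y_0,&\text{otherwise.}\end{cases}\tag{3}$$
The predicted improvement is proportional to the square root of the observed improvement. Thus slowly moving runs are extrapolated much further, relative to their progress, than quickly moving ones.

### 4.2 Two-Round Elimination

Let $\sigma=a+D/2$, and let $C_1,C_2$ be sufficiently large constants.

**Algorithm 1.** Input: a radius $h$.

1. Start $m=\lceil C_1h^{-D}\rceil$ runs and advance each by one step.
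2. Keep the $K=\min\{m,\lceil C_2mh^{1-a/\sigma}\rceil\}$ runs with the lowest scores (3).
3. Advance them to step $\lceil h^{-a}\rceil$ and return the best point seen.

## 5 Theoretical Analysis

Proofs are given in Appendix A.

### 5.1 Problem Formulation and Assumptions

Let $\mathcal H$ be the reproducing kernel Hilbert space on $\Omega$ of a Matérn kernel with fixed length scale and smoothness $\nu\in(2,3)$. Let $\mathcal F$ consist of the functions in its unit ball that have a global minimizer $x_*\in[-\frac14,\frac14]^D$. Their Hessians are bounded by a common constant $L$, and we fix $0<\eta\le1/(2L)$.

Positive constants $c,C$ may depend on $D$, the kernel and $\eta$, and may change from line to line. All statements are for sufficiently small $\epsilon$.

### 5.2 Evaluation Metric and Classes of Rules

The *budget* of a class of rules is the least $N$ such that some rule in the class uses at most $N$ evaluations and satisfies
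$$\Pr[f(\hat x)-f_*\le\epsilon]\ge2/3\qquad\text{for every }f\in\mathcal F.$$
The rule may depend on $\epsilon$. We compare three classes.

**Elimination with reach $\Lambda$.** The rule starts a predetermined number of runs and advances all survivors together. At any step $t\ge0$ it may discard any number of the survivors with the largest scores. The scores used, after multiplication by a common positive number, must satisfy
$$|\hat y-y_t|\le\Lambda\,(y_0-y_t).$$
SH with current values has reach $0$. We denote the budget by $N_{\rm elim}(\epsilon,\Lambda)$.

**Value-ordered rules with $B$ brackets.** Each run is assigned to one of $B$ brackets before it starts. A run may not be advanced while another run of its bracket stands at the same step with a strictly lower value. Everything else may be adaptive, including when runs are started. With steps suitably ordered, this class contains every fixed restart schedule ($B=1$) and Hyperband ($B$ polylogarithmic in $N$). We denote the budget by $N_{\rm ord}(\epsilon,B)$.

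**All allocation rules.** We denote the budget by $N_{\rm all}(\epsilon)$.

### 5.3 Known Results

For arbitrary algorithms using $N$ exact function values, the minimax expected simple regret on the unit ball of $\mathcal H$ is $\Theta(N^{-\nu/D})$ (Bull 2011). Thus $\epsilon^{-D/\nu}$ is the budget of optimal global BO. Random search needs order $\epsilon^{-D/2}$ evaluations at a nondegenerate minimum.

### 5.4 Main Theoretical Results

We first place power-law regression in one of these classes.

**Proposition 5.1.** *There are $n_0$ and $\Lambda$, depending only on $\rho_1,\dots,\rho_d$ and $\lambda_0$, such that (2) has reach $\Lambda$ for all $n\ge n_0$ and all $\tilde T\ge n$.*

**Theorem 5.2.** *For $D\ge2$ and every $\Lambda\ge0$,*
$$\frac{c}{1+\Lambda}\,\epsilon^{-(D+a)/\nu}\le N_{\rm elim}(\epsilon,\Lambda)\le C\epsilon^{-(D+a)/\nu}.$$
*Uniform allocation attains the upper bound.*

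Hence no choice of horizon, number of runs or elimination schedule lets (2), with $n\ge n_0$, improve on the exponent of uniform allocation. Mixing short and long runs does improve it, by the following amount.

**Theorem 5.3.** *For $D\ge1$, $B\ge1$ and $\kappa$ as in (1),*
$$\frac{c\,\epsilon^{-(D+\kappa)/\nu}}{B\log(1/\epsilon)}\le N_{\rm ord}(\epsilon,B)\le C\epsilon^{-(D+\kappa)/\nu}\log^{2+D/a}(1/\epsilon).$$
*A schedule that gives the $j$-th run $\lfloor n/j\rfloor$ evaluations, for a suitable $n$, attains the upper bound.*

Since $0<\kappa<a$, a polynomial gap to global BO remains. Algorithm 1 closes it under the condition below.

**Theorem 5.4.** *For $D\ge1$,*
$$c\,\epsilon^{-D/\nu}\le N_{\rm all}(\epsilon)\le C\epsilon^{-(D+\max\{0,\ a+a/\sigma-1\})/\nu}.$$
*Algorithm 1 attains the upper bound. The lower bound holds even if starting a run reveals its entire future. The bounds match when $a+a/\sigma\le1$, in particular for all $D$ when $\nu\le5/2$.*

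For $\nu=5/2$ and $D\ge2$, power-law elimination can therefore be improved by a factor of order $\epsilon^{-1/5}$ and no more. The score (3) has reach $O(\epsilon^{-a/\nu})$ when $h$ is of order $\epsilon^{1/\nu}$. By Theorem 5.2, elimination needs reach of this order to attain the budget $O(\epsilon^{-D/\nu})$.

**Proposition 5.5.** *Suppose the steps remain exact, but the rule sees each value with independent $\mathcal N(0,R^2)$ noise, for fixed $R>0$. Suppose it returns the latest point of a run of its choice. Then every rule needs $\Omega(\epsilon^{-2-D/\nu})$ evaluations, and uniform allocation needs $O(\epsilon^{-2-D/\nu}\log(1/\epsilon))$.*

This is the usual exponent of noisy Matérn optimization (Scarlett, Bogunovic, and Cevher 2017).

## 6 Conclusions

For exactly observed gradient descent runs on Matérn-5/2 objectives with an interior minimizer, trajectory information gives a polynomial saving. One step per run reveals enough to attain the optimal budget. Value-ordered rules with polylogarithmically many brackets cannot attain it, and for $D\ge2$ neither can elimination with bounded reach. The optimal exponent for unrestricted rules remains open when $a+a/\sigma>1$.

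## Appendix A: Detailed Proofs

### A.1 Basic Estimates

The space $\mathcal H$ consists of the restrictions of $H^{\nu+D/2}(\mathbb R^D)$, and its norm is equivalent to the least norm of an extension (Wendland 2004, Chapter 10). By Sobolev embedding, the Hessians of functions in $\mathcal F$ are uniformly $a$-Hölder.

Put $g=f-f_*$, $z=x-x_*$ and $M=\nabla^2f(x_*)\succeq0$. Taylor's theorem gives
$$|g-\tfrac12z^\top Mz|\le C|z|^\nu,\qquad|\nabla f-Mz|\le C|z|^{1+a},\qquad\|\nabla^2f-M\|\le C|z|^a.\tag{4}$$
The standard descent estimates are
$$0\le y_t-y_{t+1}\le2\eta|\nabla f(x_t)|^2,\qquad y_t-y_{t+1}\ge\tfrac\eta2|\nabla f(x_t)|^2,\tag{5}$$
where the last inequality requires that the projection is inactive. This is the case near $x_*$. Below, $h$ is always sufficiently small.

**Lemma A.1.** *If $|x_0-x_*|\le h$, then $g(x_0)\le h|\nabla f(x_0)|+Ch^\nu$, and $g(x_T)\le Ch^\nu$ for $T=\lceil h^{-a}\rceil$.*

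*Proof.* By (4), $\langle\nabla f,z\rangle\ge2g-C'h^\nu$ for $|z|\le h$. This gives the first claim. By (5), $\eta|\nabla f|^2\le2g$ on this ball, so
$$|z_{t+1}|^2\le|z_t|^2-2\eta\big(g(x_t)-C'h^\nu\big).$$
If $g(x_t)>(C'+1/\eta)h^\nu$ for all $t<T$, the run stays in the ball and $|z_T|^2\le h^2-2Th^\nu<0$. This is impossible, and monotonicity of the values gives the second claim. ∎

Each upper bound below produces an error of at most $Ch^\nu$. We then take $h=c\epsilon^{1/\nu}$.

### A.2 Objectives with Nested Length Scales

Fix a smooth, radially nonincreasing function $\chi$ of $|x|$ that equals $1$ for $|x|\le1$ and $0$ for $|x|\ge2$. For $\ell_1,\dots,\ell_D\in[h,1/8]$, define
$$f(x)=c_*\Big[\sum_{i=1}^D\ell_i^a\,x_i^2\,\chi(x/\ell_i)-h^\nu\chi(2x/h)\Big].\tag{6}$$
Subscripts $i$ and $j$ on $x$ denote coordinates. Put
$$w_i=h(h/\ell_i)^{a/2},\qquad G=\{x:|x|\le h,\ f(x)\le0\}.$$
Let $\tau$ be the first step at which a run, if continued indefinitely, lies in $G$. We call a run *flat* if it starts at $|x|\ge1/4$. All values of a flat run are zero, and a run is flat with probability at least $1-2^{-D}$.

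**Lemma A.2.** *For a sufficiently small constant $c_*$, the following hold.*

1. *$f\in\mathcal F$ and $f_*=-c_*h^\nu$.*
2. *$f\ge0$ outside $G$. If $\tau<\infty$, then $y_t>0$ for all $t<\tau$.*
3. *Each step multiplies each coordinate by at least $1/2$.*
4. *$\Pr[\tau\le t]\le\prod_i2\min\{2\ell_i,\ e^{t\ell_i^a}w_i\}$ for all $t\ge0$.*

*Proof.* Each term of (6) has the form $\ell^\nu\psi(x/\ell)$, with $\ell\le1$ and $\psi$ a fixed smooth function of compact support. By scaling, its $H^{\nu+D/2}$ norm is bounded. The minimum is attained at $0$, which proves (1).

On $\{|x|>h\}$ we have $f\ge0$, so every zero there is a fixed point of the iteration. On $\{|x|\le h\}\setminus G$ we have $f>0$. This proves (2).

Write $\nabla\chi(x)=-\omega(x)x$, where $\omega\ge0$ is bounded and vanishes for $|x|\ge2$. Then
$$\partial_jf=c_*x_j\Big[2\ell_j^a\chi(x/\ell_j)+4h^a\omega(2x/h)-\sum_i\ell_i^{a-2}x_i^2\,\omega(x/\ell_i)\Big].$$
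For small $c_*$, steps have length at most $1/4$. They vanish for $|x|\ge1/4$, so the projection is never active.

Each step multiplies $x_j$ by at least $1-\ell_j^a/2\ge e^{-\ell_j^a}$, which proves (3). If $|x_j|\ge2\ell_j$, the multiplier is at least $1$. Finally, every point of $G$ has $\ell_j^ax_j^2\le h^\nu$, that is, $|x_j|\le w_j$. Hence $\tau\le t$ requires the initial $|x_j|$ to be at most both $2\ell_j$ and $e^{t\ell_j^a}w_j$. ∎

In the lower bounds we choose $h$ so that $c_*h^\nu=2\epsilon$. Success then requires an evaluated point in $G$ with a negative value.

### A.3 Proofs of Proposition 5.1 and Theorem 5.2

*Proof of Proposition 5.1.* The functions $u^{-\rho_s}$ are linearly independent on $[1/2,1]$, so the Riemann sums of their Gram matrix are uniformly positive definite for large $n$. For $\beta\in\mathbb R^d$, put $\beta'_s=\beta_sn^{-\rho_s}$. Then $\beta^\top V\beta\ge cn|\beta'|^2$.

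For $n\le\tilde T\le\infty$ we also have $|\beta^\top\mathbf z(\tilde T)|\le\sqrt d\,|\beta'|$, where $\mathbf z(\infty)=e_1$. Therefore
$$\mathbf z(\tilde T)^\top V^{-1}\mathbf z(\tilde T)\le C/n.$$
Write (2) as $\hat y=\sum_ip_iy_{i-1}$. Then $\sum_ip_i^2\le C/n$, and so $\sum_i|p_i|\le C$.

Since $\sum_i\mathbf z(i)=(V-\lambda_0I)e_1$, Cauchy–Schwarz gives
$$W:=\sum_ip_i=1-\lambda_0\mathbf z(\tilde T)^\top V^{-1}e_1\ge1-C/n\ge\tfrac12$$
for large $n$. The values are nonincreasing, so $|\hat y/W-y_{n-1}|\le C(y_0-y_{n-1})$. ∎

*Proof of Theorem 5.2.* Among $Ch^{-D}$ starts, one lies within $h$ of $x_*$ with probability at least $2/3$. Advancing all runs for $\lceil h^{-a}\rceil$ steps gives the upper bound by Lemma A.1.

For the lower bound, consider a successful rule with $m$ runs and budget $N$. Define $w$ by $m(16w)^D=1/4$.

If $w\ge h/4$, take all $\ell_i=h$. By Lemma A.2, the success probability is at most $m(4h)^D\le1/4$, so this case cannot occur. If $w<h(8h)^{a/2}$, then
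$$N\ge m\ge ch^{-D-aD/2}\ge ch^{-D-a}.$$

Otherwise, take all $\ell_i=\ell\in[h,1/8]$, where $h(h/\ell)^{a/2}=w$. With probability at least $3/4$, no run starts in $\{|x|<2w\}$. By Markov's inequality, at least $m/4$ runs are flat with probability at least $2/3$. Both events hold with probability at least $5/12$, so the rule succeeds on some outcome where both hold. Fix such an outcome and a run that reaches a negative value.

Here $G\subset\{|x|\le w\}$. By Lemma A.2(3), the run visits the shell $2w\le|x|\le4w$. Since $4w\le\ell$, we have $f\ge3|f_*|$ on this shell. Hence $y_0\ge3|f_*|$.

The function $g$ is nonnegative on $\mathbb R^D$, and its Hessian has norm at most $C\ell^a$. Thus $|\nabla f|^2\le C\ell^ag$, and (5) gives $y_0-y_t\le Ct\ell^ay_0$. It follows that
$$y_t-\Lambda(y_0-y_t)>0\qquad\text{for all }t\le t_*:=\frac{c\,\ell^{-a}}{1+\Lambda}.$$
Through step $\lfloor t_*\rfloor$, this run has positive values and positive scores, and it survives. Flat runs have score zero, so they survive too. Each therefore receives at least $t_*$ evaluations. Using $\ell^{-a}=w^2h^{-\nu}$, $w\le h$ and $D\ge2$, we get
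$$N\ge\frac{mt_*}4\ge\frac{c\,w^{2-D}h^{-\nu}}{1+\Lambda}\ge\frac{c\,h^{-D-a}}{1+\Lambda}.\qquad∎$$

### A.4 Proof of Theorem 5.3

For $u\in\mathbb R^D$, set $u_0=1$ and define
$$E_k(u)=a(1-u_k)-\sum_{1\le i\le k}u_i+\frac a2\sum_{i>k}u_i,\qquad0\le k\le D.$$
In both bounds, $h^{-D-E_k}$ is the cost of restarting with runs just long enough for the $k$ most curved directions to converge.

**Lemma A.3.** *For $u_i^*=\theta^i$, we have $E_k(u^*)=\kappa$ for all $k$. For every $u$, we have $\min_kE_k(u)\le\kappa$.*

*Proof.* We have $E_k-E_0=a(1-u_k)-\frac\nu2\sum_{1\le i\le k}u_i$. Since $\sum_{1\le i\le k}\theta^i=\frac{2a}\nu(1-\theta^k)$, the first claim follows.

Let $v=u-u^*$ and $S_k=\sum_{1\le i\le k}v_i$. If $S_D\le0$, then $E_0(u)\le\kappa$. Otherwise, choose $k$ maximizing $S_k$ over $0,\dots,D$. Then $k\ge1$, $v_k\ge0$ and $S_k\ge S_D>0$, so
$$E_k(u)-\kappa=\tfrac a2S_D-av_k-\tfrac\nu2S_k<0.\qquad∎$$

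*Proof of the lower bound.* Take $\ell_i=h^{1-\theta^i}$ in (6). For real $n\ge1$, let $k$ be the number of indices with $n\ell_i^a>1$. These are the first $k$ indices, and $n\ge h^{-a(1-u_k^*)}$. Lemmas A.2 and A.3 give
$$\Pr[1+\tau\le n]\le C\prod_{i\le k}\ell_i\prod_{i>k}w_i=Ch^{D+\kappa-a(1-u_k^*)}\le Cnh^{D+\kappa}.\tag{7}$$
The resulting bound also holds for $0<n<1$.

Draw in advance an independent sequence of starts for each bracket. Within one bracket, let $\tau_j$ be the hitting time of run $j$, and let $Z_j$ count the flat runs among the first $j-1$.

Suppose $\tau_j<\infty$ and run $j$ has reached step $t\le\tau_j$. We claim that every earlier flat run of the bracket has reached step $t$. This is clear for $t=0$. When run $j$ moves from $t-1$ to $t$, its value is positive. By induction the flat run has reached step $t-1$, and the ordering condition forbids it from standing there. This proves the claim.

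Success therefore requires $(1+Z_j)(1+\tau_j)\le N$ for some bracket and some $j\le N$. The variable $Z_j$ is independent of $\tau_j$ and is binomial with success probability at least $1/2$. Hence $\mathbb E[1/(1+Z_j)]\le2/j$. By (7) and a union bound,
$$\frac23\le CBNh^{D+\kappa}\sum_{j\le N}\frac1j,$$
which gives the lower bound. ∎

For the upper bound, fix $f\in\mathcal F$. Let $\frac12\ge\mu_1\ge\dots\ge\mu_D\ge0$ be the eigenvalues of $\eta M$. Define $u_i\in[0,1]$ by $\max\{\mu_i,h^a\}=h^{a(1-u_i)}$.

**Lemma A.4.** *For each $0\le k\le D$, there is $T\le Ch^{-a(1-u_k)}\log(1/h)$ such that a run has error at most $Ch^\nu$ at step $T$ with probability at least*
$$c\log^{-D/a}(1/h)\prod_{i\le k}h^{1-u_i}\prod_{i>k}h^{1+au_i/2}.$$

The set of successful starts may be strongly curved. We measure it by prescribing each coordinate at a different time, adapting the boundary value method of Shilnikov (1967).

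*Proof.* Use orthonormal coordinates centered at $x_*$ that diagonalize $M$, and write $x(s)$ for the point at step $s$. For $k=0$, take $T=0$ and apply (4) to the box $|x_i|\le h^{1+au_i/2}$. Now let $k\ge1$.

**Step 1: a time scale.** Put
$$T_1=\min\{4h^{-a(1-u_k)},\ 8^{-D}h^{-a}/6\}.$$
The $D+1$ open intervals $(1/(2T_0),\,4/T_0)$, with $T_0=8^jT_1$ and $0\le j\le D$, are disjoint. Choose $T_0$ whose interval contains no $\mu_i$. Call $i$ *fast* if $\mu_i\ge4/T_0$ and *slow* otherwise.

If $T_1$ equals the first term of the minimum, every $i\le k$ is fast. Otherwise every slow $i$ has $\mu_i\le Ch^a$. In either case,
$$h^{-u_i}\le C\qquad\text{for every slow }i\le k.\tag{8}$$

**Step 2: an envelope.** For a small constant $c_0$, let
$$\delta=c_0\log^{-1/a}(1/h),\qquad r(s)=\delta(1+s)^{-1/a}e^{-s/T_0}.$$
Let $T$ be the first integer with $r(T)\le\delta h$. Since $1\le T_0\le h^{-a}/6$,
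$$T_0<T\le T_0\log(1/h)+1,\qquad r(T)\ge c\delta h,\qquad\sum_{s\le T}r(s)^a\le Cc_0^a.\tag{9}$$
Set $t_i=\lceil1/\mu_i\rceil\le T_0$ for fast $i$, and $t_i=T$ for slow $i$. We claim that
$$(1-\mu_i)^{s-t}r(t)\le Cr(s)\tag{10}$$
whenever $0\le s\le T$ and $t$ lies between $t_i$ and $s$, inclusive.

For slow $i$, we have $s\le t$, and (10) follows from $(1-\mu_i)^{-1}\le e^{2\mu_i}\le e^{1/T_0}$. For fast $i$ and $s\le t\le t_i$, it follows from $(1-\mu_i)^{-t_i}\le e^3$.

For fast $i$ and $t_i\le t\le s$, put $v=\mu_i(s-t)$. Then $r(t)/r(s)\le(1+v)^{1/a}e^{v/4}$. This gives the stronger bound
$$(1-\mu_i)^{s-t}\le e^{-v}\le Ce^{-v/4}\big(r(s)/r(t)\big)^2.\tag{11}$$

**Step 3: trajectories with prescribed coordinates.** For a small constant $c_1$, let $Q=\prod_i[-b_i,b_i]$, where
$$b_i=c_1r(t_i)\ \text{ for fast }i,\qquad b_i=c_1r(T)h^{au_i/2}\ \text{ for slow }i.$$
By (4), the unprojected step sends $x_i$ to $(1-\mu_i)x_i+e_i(x)$, where $|e(x)|\le C|x|^{1+a}$.

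Let $\mathcal K$ be the compact convex set of sequences $(x(s))_{s=0}^T$ with $|x_i(s)|\le r(s)$ for all $i,s$. Fix $\xi\in Q$. Map $x\in\mathcal K$ to the unique sequence $x'$ satisfying
$$x_i'(s+1)=(1-\mu_i)x_i'(s)+e_i(x(s)),\qquad x_i'(t_i)=\xi_i.$$
Solving forward or backward from $t_i$ gives
$$|x_i'(s)|\le(1-\mu_i)^{s-t_i}|\xi_i|+C\sum_t(1-\mu_i)^{s-t}r(t)^{1+a},\tag{12}$$
where $t$ ranges between $t_i$ and $s$. By (9) and (10), this is at most $C(c_1+c_0^a)r(s)$, which is at most $r(s)$ for small $c_0,c_1$.

Brouwer's theorem now gives a fixed point. It lies in the interior of $\Omega$, so it is a gradient descent trajectory with $x_i(t_i)=\xi_i$ for all $i$.

**Step 4: the final value.** Consider any trajectory in $\mathcal K$ with $(x_i(t_i))_i\in Q$. For slow $i$, the choice of $b_i$ gives $\mu_ix_i(T)^2\le h^\nu$.

For fast $i$, we have $r(t_i)\ge c\delta\mu_i^{1/a}$ and $\mu_i\ge h^a$. Insert (11) in (12), lowering the exponent $2$ to $1+a$. This yields
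$$|x_i(T)|\le Cr(T)^{1+a}\big(r(t_i)^{-a}+1/\mu_i\big)\le Ch^{1+a}/\mu_i.$$
Thus $\mu_ix_i(T)^2\le Ch^\nu$ here too. Since $|x(T)|\le Ch$, (4) gives $g(x(T))\le Ch^\nu$.

**Step 5: volume.** Let $U$ be the compact set of initial points of these trajectories. The map $\Xi:x(0)\mapsto(x_i(t_i))_i$ is $C^1$ near $U$, and $\Xi(U)=Q$ by Step 3. By (4) and (9), each row of its Jacobian has norm at most $\prod_{s<T}(1+Cr(s)^a)\le C$ on $U$. The area formula gives $\operatorname{vol}U\ge c\operatorname{vol}Q$.

Finally, $b_i\ge c\delta h^{1-u_i}$ for fast $i$, and $b_i\ge c\delta h^{1+au_i/2}$ for all $i$. Together with (8), this proves the lemma. ∎

*Proof of the upper bound.* Choose $k$ with $E_k(u)\le\kappa$. Let $T$ and $p$ be the time and the probability bound from Lemma A.4. Then
$$4(1+T)/p\le n:=\lceil Ch^{-D-\kappa}\log^{1+D/a}(1/h)\rceil,$$
and $n$ does not depend on $f$.

Execute runs $j=1,\dots,n$ one after another, giving run $j$ exactly $\lfloor n/j\rfloor$ evaluations. The lengths are nonincreasing, so this rule is value-ordered with one bracket. At least $3/p$ runs reach step $T$, so it fails with probability at most $e^{-3}$. Its cost is at most $n(1+\log n)$. ∎

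### A.5 Proof of Theorem 5.4

The main point is that few starts are both low and steep. The argument counts oscillations by piecewise polynomial approximation, in the spirit of Birman and Solomyak (1967).

We use the Bramble–Hilbert lemma (Dupont and Scott 1980) combined with Sobolev embedding. For $\sigma>1/2$, $q=\lceil\sigma\rceil$ and any interval $I$, they give
$$\inf_{\deg P<q}\|v-P\|_{L^\infty(I)}\le C|I|^{\sigma-1/2}|v|_{H^\sigma(I)}.\tag{13}$$
Here $|\cdot|_{H^\sigma}$ is the Sobolev–Slobodeckij seminorm, whose square is superadditive over disjoint intervals.

**Lemma A.5.** *For $f\in\mathcal F$, each coordinate $i$, and $\rho,\lambda\in(0,1]$,*
$$\operatorname{vol}\{x\in\Omega:\ g(x)\le\rho|\partial_if(x)|,\ \ |\partial_if(x)|\ge\lambda\rho\}\le C\rho\lambda^{-1/\sigma}.$$

*Proof.* Points within $2\rho$ of the boundary contribute at most $C\rho$, so we discard them. First consider the part of the set where also $|\partial_if|\le2\lambda\rho$. Let $E$ be its section along a line in direction $i$, and let $\phi\ge0$ be the restriction of $g$ to that line.

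Move a distance $2\rho$ downhill from $t\in E$. Taylor's theorem gives
$$0\le\phi(t)-2\rho|\phi'(t)|+2\rho^2\phi''(\zeta)$$
for some $\zeta$ within $2\rho$ of $t$. Hence $\phi''(\zeta)\ge\lambda/2$. In particular, $E$ is empty if $\lambda>2L$. On the other hand, between two points of $E$ at distance at least $16\rho$, the mean value theorem gives a point where $\phi''\le\lambda/4$.

Take a maximal $16\rho$-separated subset $t_1<\dots<t_n$ of $E$, so that $|E|\le32\rho n$. There are points with $\phi''\ge\lambda/2$ within $2\rho$ of $t_1,t_4,\dots$. They alternate with points of $(t_2,t_3),(t_5,t_6),\dots$ where $\phi''\le\lambda/4$.

We obtain $b=\lfloor n/(3q)\rfloor$ disjoint intervals, each containing $2q$ alternating points. On each interval, $\phi''$ has uniform distance at least $\lambda/8$ from every polynomial $P$ of degree less than $q$. Otherwise $P-3\lambda/8$ would change sign at least $q$ times.

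If $b\ge1$, at least half of these intervals have length at most $2/b$. Squaring (13) and summing over them gives $b\lambda^2\le Cb^{1-2\sigma}|\phi''|_{H^\sigma}^2$. Therefore
$$|E|\le C\rho\big(1+(|\phi''|_{H^\sigma}/\lambda)^{1/\sigma}\big).$$
Since $\sigma+2=\nu+D/2$, Plancherel's theorem bounds the integral of $|\phi''|_{H^\sigma}^2$ over all parallel lines by $C$. As $1/\sigma<2$, this part of the set has volume at most $C\rho\lambda^{-1/\sigma}$. The estimate holds for every $\lambda\le2L$. Summing it over $\lambda,2\lambda,4\lambda,\dots$ proves the lemma. ∎

*Proof of Theorem 5.4.* For the lower bound, take all $\ell_i=h$ in (6). At most $N$ runs are started, and each ever reaches $G$ with probability at most $(4h)^D$. Hence $N\ge ch^{-D}$, whatever the rule knows about their futures.

For the upper bound, choose $C_1$ so that some run starts within $h$ of $x_*$ with probability at least $0.9$. By (5), this run has $\gamma\ge|\nabla f(x_0)|$. By Lemma A.1, its score is at most $f_*+C_3h^\nu$, in either case of (3). Call any run with such a score a *contender*.

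If some contender has $\gamma<h^{1+a}$, its initial value already has error at most $C_3h^\nu$. Now consider a contender with $\gamma\ge h^{1+a}$. Since $\gamma\le2|\nabla f(x_0)|$ by (5), it satisfies
$$g(x_0)\le2(C_3+1)h|\nabla f(x_0)|,\qquad|\nabla f(x_0)|\ge h^{1+a}/2.$$
Apply Lemma A.5 to its largest partial derivative, with $\rho=2(C_3+1)\sqrt D\,h$ and $\lambda=ch^a$. The expected number of such contenders is at most $Cmh^{1-a/\sigma}$. For large $C_2$, Markov's inequality shows that there are at most $K$ of them with probability at least $0.9$.

Thus, with probability at least $0.8$, either a good value has already been seen or the run near $x_*$ is kept. Lemma A.1 then gives error at most $Ch^\nu$. The cost is at most
$$2m+K\lceil h^{-a}\rceil\le Ch^{-D}\big(1+h^{1-a-a/\sigma}\big).$$
Finally, if $a\le1/2$, then $\sigma\ge2a$, so $a+a/\sigma\le1$. ∎

### A.6 Proof of Proposition 5.5

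For the upper bound, advance $Ch^{-D}$ runs to step $\lceil h^{-a}\rceil$. Average the next $C\epsilon^{-2}\log(1/\epsilon)$ observations of each run and select the lowest average. A run's final value is at most its true average. Lemma A.1 and a Gaussian union bound therefore give the claim.

For the lower bound, take all $\ell_i=h$, so that $|f|\le Ch^\nu$ everywhere. Let $n_j$ count the evaluations of run $j$, and let $A_j$ be the event that it is selected. Let $P_j^0$ and $P_j^x$ be the laws of the interaction given that run $j$ is flat or starts at $x$, respectively. The chain rule gives
$$\mathrm{KL}(P_j^0\|P_j^x)\le Ch^{2\nu}\,\mathbb E_j^0n_j/R^2.$$
Squared Hellinger distance is at most this divergence, so
$$P_j^x(A_j)\le2P_j^0(A_j)+Ch^{2\nu}\,\mathbb E_j^0n_j/R^2.$$
Success requires the selected run to start in a set of volume at most $(4h)^D$. Also, $P_j^0$ is at most twice the unconditional law. Integrating over $x$ and summing over $j$ bounds the success probability by $Ch^D(1+Nh^{2\nu}/R^2)$. Hence $N\ge cR^2h^{-D-2\nu}$. ∎

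### A.7 Scope of the Theoretical Analysis

The results are worst-case statements in fixed dimension as $\epsilon\to0$, and we report no experiments. The constants may be large, particularly the reach in Proposition 5.1 for a large basis.

Three limitations remain.

1. The local optimizer is fixed-step gradient descent. We make no claim about trust region BO or evolutionary methods.
2. Proposition 5.1 concerns regression on raw values, which is the version that Namura and Takemori analyze. It does not cover the history filtering in their implementation.
3. We do not treat $\nu\notin(2,3)$ or minimizers on the boundary.
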